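# The exact learning rate of Gaussians with flexible variances on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the least square regularization scheme that minimizes over both the function and the variance of a Gaussian kernel, for data on a $d$-dimensional compact submanifold of $\mathbb R^n$. For an arbitrary marginal distribution and a regression function that is Lipschitz $s\le1$, Ye and Zhou obtained the learning rate $(\log^2m/m)^{s/(8s+4d)}$, where $m$ is the sample size, and asked for optimal rates. We show that for the same algorithm, under the same hypotheses and for every $s>0$, the exact rate is $(m\log^{d/2}m)^{-2s/(4s+d)}$. The lower bound holds for all values of the regularization parameter simultaneously. Up to a factor tending to zero arbitrarily slowly, it also holds for one fixed distribution and infinitely many $m$. The gap between this rate and the minimax rate is caused by small values of the regression function. When the set where its modulus is at most $t$ has measure $O(t^q)$, we prove that the exact exponent is $2s/(2s+d+\frac{4s}{q+2})$.

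**Keywords** Learning theory · Gaussian kernels · Flexible variances · Riemannian manifolds · Multi-kernel regularization · Lower bounds

**Mathematics Subject Classifications** 68T05 · 62G08 · 41A25

## 1 Introduction and main results

Data in a Euclidean space of high dimension often lie on a manifold of low dimension, and one would like learning rates to depend on the latter. For Gaussian kernel methods this requires a suitable variance. One way to find it is to treat the variance as a further variable of the training problem. This paper determines how fast the resulting algorithm learns when nothing is assumed about the distribution of the inputs on the manifold.

Throughout, $X$ is a connected compact $C^\infty$ submanifold of $\mathbb R^n$ without boundary, of dimension $d\ge1$, with volume measure $V$. For $\sigma>0$ let

$$K_\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\},$$

and let $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ be its reproducing kernel Hilbert space on $X$. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. The scheme with flexible variances [17, 19, 22] is

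$$f_{\mathbf z,\lambda}=\arg\min_{\sigma\in(0,\infty)}\min_{f\in\mathcal H_\sigma}\mathcal J(\sigma,f),\qquad \mathcal J(\sigma,f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_\sigma^2. \tag{1}$$

The infimum over $\sigma$ need not be attained. We therefore call $f$ a *solution* of (1) if $\mathcal J(\sigma,f)\le(1+\frac1m)\inf\mathcal J$ for some $\sigma$, and let $f_{\mathbf z,\lambda}$ be any measurable choice of a solution. Every exact minimizer is a solution. The output is not truncated.

**Definition 1** Write $s=k+\beta$ with $k\in\mathbb N\cup\{0\}$ and $0<\beta\le1$. The space $\mathrm{Lip}(s)$ consists of the restrictions to $X$ of functions in the Hölder space $C^{k,\beta}(\mathbb R^n)$, with the quotient norm. For fixed $M,R>0$, the class $\mathcal P_s$ consists of all probability measures on $X\times[-M,M]$ with $\|f_\rho\|_{\mathrm{Lip}(s)}\le R$.

This is the usual Hölder space of the manifold. For $s\le1$ it is the space used in [19], because geodesic and Euclidean distances on $X$ are comparable.

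Ye and Zhou [19, Theorem 2] proved that, for $s\le1$ and a suitable $\lambda$, every $\rho\in\mathcal P_s$ satisfies

$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2=O\big((\log^2m/m)^{s/(8s+4d)}\big).$$

They raised the problem of finding optimal rates for (1). Our first main result solves it in their setting.

**Theorem 1** *Let $s>0$ and*

$$r_m=\big(m(\log m)^{d/2}\big)^{-\frac{2s}{4s+d}}.$$

*There are positive constants $c,C,m_0$, depending only on $X,s,M,R$, with the following properties.*

(a) *For $m\ge m_0$, $\lambda=1/(mr_m)$ and every $\rho\in\mathcal P_s$,*

$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le Cr_m.$$

(b) *For every $m\ge m_0$ there is $\rho\in\mathcal P_s$ such that, with probability at least $1/2$,*

$$\|f-f_\rho\|_\rho^2\ge cr_m\quad\text{for every }\lambda>0\text{ and every solution }f\text{ of (1)}. \tag{2}$$

(c) *For every positive sequence $a_m\to0$ there is a single $\rho\in\mathcal P_s$ such that, for infinitely many $m$, (2) holds with $a_m$ in place of $c$ with probability at least $1/2$.*

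Part (a) multiplies the exponent of [19] by a factor between 4 and 8. For a Lipschitz function on a surface, the exponent rises from $1/16$ to $1/3$. By (b), no rule for choosing $\lambda$ improves the rate, even a rule that knows $\rho$ and $\mathbf z$. By (c), allowing the constant to depend on $\rho$ does not improve it either.

Earlier analyses of (1) rest on uniform deviation bounds. For fixed $\lambda$, the sample error of [22] used in [19] is of order $m^{-1/4}$, and the bounds in [7, 9, 21] are of order $m^{-1/2}$ at best, up to logarithms. We prove a bound of order $1/(m\lambda)$, as is known for a single kernel [23].

Other Gaussian methods behave differently. Hamm and Steinwart [4] obtain the rate $m^{-2s/(2s+d)}\log^{d+1}m$ for a truncated estimator whose variance is prescribed or chosen on a validation sample. Bayesian procedures with the same exponent are given in [12, 18]. That exponent is minimax [11]. Theorem 1 shows that (1) cannot reach it on $\mathcal P_s$, so choosing the variance from the training objective costs a power of $m$. The marginals in our lower bounds are singular with respect to $V$, which both [19] and [4] allow.

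The second main result locates the source of this loss. For $0<q<\infty$ and $B>0$, let $\mathcal P_{s,q}$ consist of those $\rho\in\mathcal P_s$ with

$$\rho_X\{x:|f_\rho(x)|\le t\}\le(Bt)^q\qquad\forall t>0. \tag{3}$$

This has the form of Tsybakov's noise condition for classification [14]. It is void for $q=0$. For $q\ge0$ put

$$\alpha=\alpha(q)=\Big(1+\frac d{2s}+\frac2{q+2}\Big)^{-1}.$$

**Theorem 2** *Let $s>0$ and $0<q<\infty$. The following hold for $m\ge m_0$, with constants depending only on $X,s,q,M,R,B$.*

(a) *Put $r=\big((\log m)^{\frac{nq}{q+2}-\frac d2}/m\big)^{\alpha}$ and $\lambda=(\log m)^{d/2}r^{1+d/(2s)}$. Then $\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le Cr$ for every $\rho\in\mathcal P_{s,q}$.*

(b) *If $B$ is large enough in terms of $X,s,M,R$, there is $\rho\in\mathcal P_{s,q}$ such that, with probability at least $1/2$, (2) holds with $(m\log^dm)^{-\alpha}$ in place of $r_m$.*

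Thus $\alpha(q)$ is the exact exponent. It increases from $2s/(4s+d)$ at $q=0$ to the minimax exponent as $q\to\infty$. The upper bounds are proved in Sections 3 and 4, and the lower bounds in Section 5.

## 2 Ideas and facts on Gaussian kernels

In this section we explain where the exponent comes from and state three lemmas, which are proved in the Appendix.

### 2.1 Some ideas from very small variances

Let $v$ be a real function on the set of sample points. Consider $\sum_xv(x)K_\sigma(\cdot,x)$, where the sum runs over the distinct sample points. As $\sigma\to0$ their Gram matrix tends to the identity, so

$$\inf\mathcal J\le\frac1m\sum_{i=1}^m(v(x_i)-y_i)^2+\lambda\sum_{x\in\{x_1,\dots,x_m\}}v(x)^2. \tag{4}$$

Suppose that the $x_i$ are distinct and the $y_i$ are random signs. The choice $v(x_i)=y_i/(1+m\lambda)$ gives the value $1-1/(1+m\lambda)$. So the scheme can gain about $1/(m\lambda)$ by fitting noise, and it will give up any signal worth less than that. On the other hand, the penalty produces an error of about $\lambda^{2s/(2s+d)}$. These two quantities balance at $m^{-2s/(4s+d)}$.

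### 2.2 Gaussian spaces and Gram matrices

The space $\mathcal H_\sigma$ is the restriction to $X$ of the corresponding space $\mathcal H_\sigma(\mathbb R^n)$, with the quotient norm [2]. We identify $f\in\mathcal H_\sigma$ with its extension of least norm. Note that $|f(x)|\le\|f\|_\sigma$.

**Lemma 1** (a) *Each $f\in\mathcal H_\sigma$ extends to an entire function, and for $x,x',y\in\mathbb R^n$,*

$$|f(x+iy)|\le\|f\|_\sigma e^{|y|^2/\sigma^2},\qquad |f(x)-f(x')|\le\|f\|_\sigma|x-x'|/\sigma.$$

(b) *Let $g$ be entire and real on $\mathbb R^n$. Suppose that $|g(x+iy)|\le F(x)e^{|y|^2/(2\sigma^2)}$, where $F$ is bounded by a multiple of a Gaussian. Then $g|_X\in\mathcal H_\sigma$ and $\|g\|_\sigma^2\le C\sigma^{-n}\int_{\mathbb R^n}F^2$, with $C$ depending only on $n$.*

A set is *$\sigma$-separated* if its distinct points are at distance at least $\sigma$.

**Lemma 2** (a) *There is $C_n\ge1$, depending only on $n$, such that $\sum_{x\in E}f(x)^2\le C_n\|f\|_\sigma^2$ for every $\sigma$-separated $E\subset X$ and every $f\in\mathcal H_\sigma$.*

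(b) *For $m\ge2$ and $x_0\in\mathbb R^n$ there is a subspace $W_{x_0}\subset\mathcal H_\sigma(\mathbb R^n)$ of dimension at most $(6\log m)^n$ such that $\operatorname{dist}(K_\sigma(\cdot,x),W_{x_0})^2\le1/m$ whenever $|x-x_0|\le\sigma$.*

The last lemma reduces the continuum of variances to a finite set, whatever the positions of the points.

**Lemma 3** *Let $t_1,\dots,t_k\in X$ and $G_\sigma=(K_\sigma(t_i,t_j))_{i,j}$. There is a set $\Sigma$ of at most $mk^2$ variances such that each $\sigma>0$ has some $\sigma'\in\Sigma$ with $\|G_\sigma-G_{\sigma'}\|\le1/m$. For such a pair, and any $f\in\mathcal H_\sigma$, $v\in\mathbb R^k$ and $\beta>0$, there is $a\in\mathbb R^k$ with*

$$(f(t_i)-v_i)_{i=1}^k=\widetilde G^{1/2}a,\qquad |a|^2\le\|f\|_\sigma^2+1/\beta,$$

*where $\widetilde G=G_{\sigma'}+\frac1mI+\beta vv^T$.*

## 3 Uniform approximation by Gaussians

Since $\rho_X$ is arbitrary, we approximate in $C(X)$. Approximants with norm $O(\sigma^{-d/2})$ and error $O(\sigma^s)$ were constructed for low smoothness in [18, 20], for all Hölder classes in [12], and for Besov classes with Sobolev error norms in [6]. To get the exact power of $\log m$ in Theorem 1, we need a logarithmically smaller error at the same norm. We use truncation in frequency, a standard device on $\mathbb R^n$ (see [15]), followed by an analytic cutoff near $X$.

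**Theorem 3** *Let $s>0$. For $f\in\mathrm{Lip}(s)$ and $0<\sigma\le1/2$ there is $g\in\mathcal H_\sigma$ with*

$$\|g-f\|_{C(X)}\le C\|f\|_{\mathrm{Lip}(s)}\Big(\frac{\sigma}{\sqrt{\log(1/\sigma)}}\Big)^s,\qquad \|g\|_\sigma\le C\|f\|_{\mathrm{Lip}(s)}\sigma^{-d/2},$$

*where $C$ depends only on $X$ and $s$.*

*Proof* We may assume $\|f\|_{\mathrm{Lip}(s)}=1$. Extend $f$ to $\mathbb R^n$ with Hölder norm at most 2.

*Step 1: Truncation in frequency.* By the classical dyadic decomposition of Hölder functions [8], $f=\sum_{j\ge0}f_j$, where $f_j$ is real, has Fourier transform supported in the ball of radius $2^j$, and satisfies $\|f_j\|_\infty\le C2^{-js}$. Such a function is entire, and $|f_j(x+iy)|\le\|f_j\|_\infty e^{2^j|y|}$. Put

$$\Omega=\sigma^{-1}\sqrt{s\log(1/\sigma)},\qquad h=\sum_{2^j\le\Omega}f_j.$$

Then $\|f-h\|_\infty\le C\Omega^{-s}$. We have $2^j|y|\le4^j\sigma^2+|y|^2/(4\sigma^2)$ and

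$$\sum_{2^j\le\Omega}2^{-js}e^{4^j\sigma^2}\le e\sum_{j\ge0}2^{-js}+\sigma^{-s}\sum_{2^j>1/\sigma}2^{-js}\le C.$$

Hence $|h(x+iy)|\le Ce^{|y|^2/(4\sigma^2)}$.

*Step 2: Cutoff.* Fix an integer $k>s$, let $\tau=\sqrt{2k}\,\sigma$, and define the entire function

$$F(x)=(2\pi\tau^2)^{-d/2}\int_XK_\tau(x,x')\,dV(x').$$

Theorem 1 of [19], applied to the constant function, states that $|F-1|\le C\tau$ on $X$. Balls of radius $r$ have $V$-measure at most $Cr^d$, so $0\le F\le C$ on $\mathbb R^n$. Directly from the definition,

$$\int_{\mathbb R^n}F=(2\pi\tau^2)^{(n-d)/2}V(X),\qquad |F(x+iy)|\le e^{|y|^2/(2\tau^2)}F(x).$$

Set $g=h\,(1-(1-F)^k)$. On $X$ we have $|g-h|\le C\sigma^k\le C\Omega^{-s}$, which gives the first estimate.

The second factor of $g$ is a polynomial of degree $k$ in $F$ without constant term. Therefore $|g(x+iy)|\le CF(x)e^{|y|^2/(2\sigma^2)}$. Lemma 1(b) yields $\|g\|_\sigma^2\le C\sigma^{-n}\int F\le C\sigma^{-d}$. □

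## 4 Learning rates of Gaussians with flexible variances

**Definition 2** The regularization error of (1) is

$$\mathcal D(\lambda)=\inf_{\sigma>0}\inf_{f\in\mathcal H_\sigma}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_\sigma^2\big\}.$$

Take $\sigma^{2s+d}=\lambda(\log(1/\lambda))^s$ in Theorem 3. For $\rho\in\mathcal P_s$ and all sufficiently small $\lambda$, this gives

$$\mathcal D(\lambda)\le CR^2\big(\lambda(\log(1/\lambda))^{-d/2}\big)^{\frac{2s}{2s+d}}. \tag{5}$$

The next theorem controls the sample error. It uses neither the smoothness of $f_\rho$ nor the manifold structure.

**Theorem 4** *Let $\rho$ be any probability measure on $X\times[-M,M]$, let $m\ge2$ and $m\lambda\ge432\log m$, and put*

$$t=8M\Big(\frac{C_n(6\log m)^n}{m\lambda}\Big)^{1/2}.$$

*Then, with an absolute constant $C$,*

$$\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le12\,\mathcal D(\lambda)+\frac{48M^2}{m\lambda}\,\rho_X\{|f_\rho|\le t\}+\frac{CM^2\log m}{m}.$$

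Bounding the measure by 1 gives an estimate with no dependence on $n$. The proof works with the effective dimension, as in the analysis of a single kernel [3]. Its main point is Step 2, where the solution itself bounds the effective dimension of the kernel it has selected.

*Proof* By homogeneity we take $M=1$. Write $f=f_{\mathbf z,\lambda}$, let $\sigma$ be its variance, and put

$$g=f-f_\rho,\qquad \xi_i=y_i-f_\rho(x_i),\qquad \|g\|_{\mathbf x}^2=\frac1m\sum_ig(x_i)^2,\qquad Q=\|g\|_{\mathbf x}^2+\lambda\|f\|_\sigma^2.$$

Since $\inf\mathcal J\le1$, we have $\mathcal J(\sigma,f)\le\inf\mathcal J+1/m$ and $\|f\|_\sigma^2\le2/\lambda$. For any fixed $\sigma^*$ and $f^*\in\mathcal H_{\sigma^*}$, expanding the squares gives

$$Q\le\Big[\mathcal J(\sigma^*,f^*)-\frac{|\xi|^2}m\Big]+\frac2m\sum_i\xi_ig(x_i)+\frac1m. \tag{6}$$

The bracket has expectation $\|f^*-f_\rho\|_\rho^2+\lambda\|f^*\|_{\sigma^*}^2$.

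*Step 1: The noise term.* Condition on $x_1,\dots,x_m$. Apply Lemma 3 to these points with $v_i=f_\rho(x_i)$ and $\beta=m\lambda$. For each $\sigma'\in\Sigma$ let $H_{\sigma'}=\widetilde G(\widetilde G+m\lambda I)^{-1}$, so that $0\preceq H_{\sigma'}\preceq I$.

The $\xi_i$ are independent and centered, and each ranges over an interval of length 2. Hoeffding's lemma gives $\mathbb Ee^{u\cdot\xi}\le e^{|u|^2/2}$. As in [5], introduce an independent standard Gaussian vector $\gamma$. For a fixed matrix $0\preceq H\preceq I$,

$$\mathbb Ee^{\xi^TH\xi/4}=\mathbb Ee^{\xi\cdot H^{1/2}\gamma/\sqrt2}\le\mathbb Ee^{\gamma^TH\gamma/4}=\det(I-H/2)^{-1/2}\le e^{\operatorname{tr}H/2}.$$

Hence $\Xi=\max_{\sigma'\in\Sigma}(\xi^TH_{\sigma'}\xi-2\operatorname{tr}H_{\sigma'})$ satisfies $\mathbb Ee^{\Xi/4}\le m^3$, and so $\mathbb E\,\Xi\le12\log m$.

Now let $\sigma'$ correspond to the selected $\sigma$, write $H=H_{\sigma'}$, and take $a$ from Lemma 3. The Cauchy–Schwarz inequality gives

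$$\sum_i\xi_ig(x_i)\le(\xi^TH\xi)^{1/2}\big(a^T(\widetilde G+m\lambda I)a\big)^{1/2}\le(\xi^TH\xi)^{1/2}(mQ+1)^{1/2}.$$

It follows that

$$2\sum_i\xi_ig(x_i)\le\tfrac12(mQ+1)+4\operatorname{tr}H+2\Xi. \tag{7}$$

*Step 2: The effective dimension.* Let $E$ be a maximal $\sigma$-separated subset of $\{x_i:|f(x_i)|\ge t/2\}$. By Lemma 2(a), $|E|\le4C_n\|f\|_\sigma^2/t^2$. Let $W$ be the sum of the spaces $W_{x_0}$, $x_0\in E$, of Lemma 2(b). Then

$$\dim W\le4C_n(6\log m)^n\|f\|_\sigma^2/t^2.$$

Put $\delta_i=\operatorname{dist}(K_\sigma(\cdot,x_i),W)^2\le1$. If $|f(x_i)|\ge t/2$, then $\delta_i\le1/m$. Otherwise $|f_\rho(x_i)|\le t$ or $|g(x_i)|\ge t/2$. Writing $\widehat\pi$ for the fraction of indices with $|f_\rho(x_i)|\le t$, we obtain

$$\sum_i\delta_i\le1+m\widehat\pi+4m\|g\|_{\mathbf x}^2/t^2.$$

Project the vectors $K_\sigma(\cdot,x_i)$ onto $W$ and $W^\perp$. This splits $G_\sigma$ into two positive semidefinite matrices, one of rank at most $\dim W$ and one of trace $\sum_i\delta_i$. Since $\widetilde G\preceq G_\sigma+\frac2mI+\beta vv^T$, we get $\widetilde G\preceq P_1+P_2$ with $P_1,P_2\succeq0$ and

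$$\operatorname{rank}P_1\le1+\dim W,\qquad \operatorname{tr}P_2\le2+\sum_i\delta_i.$$

By Weyl's inequality, the $(j+\operatorname{rank}P_1)$-th largest eigenvalue of $\widetilde G$ is at most the $j$-th largest eigenvalue of $P_2$. Using the definition of $t$, we conclude that

$$\operatorname{tr}H\le\operatorname{rank}P_1+\frac{\operatorname{tr}P_2}{m\lambda}\le4+\frac{\widehat\pi}\lambda+\frac{4C_n(6\log m)^n}{\lambda t^2}Q=4+\frac{\widehat\pi}\lambda+\frac{mQ}{16}.$$

Insert this into (7) and then into (6). The terms containing $Q$ on the right add up to $\frac34Q$. Taking expectations and the infimum over $(\sigma^*,f^*)$ gives

$$\mathbb EQ\le4\mathcal D(\lambda)+\frac{16}{m\lambda}\rho_X\{|f_\rho|\le t\}+\frac{C\log m}m. \tag{8}$$

*Step 3: From the sample to $\rho_X$.* Let $x_1',\dots,x_m'$ be a second independent sample from $\rho_X$, and put $\kappa=432\log m$. We claim that, with probability at least $1-m^{-2}$, every $\tau>0$ and $h\in\mathcal H_\tau$ satisfy

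$$\sum_i(h-f_\rho)^2(x_i')\le3\sum_i(h-f_\rho)^2(x_i)+\kappa(\|h\|_\tau^2+1). \tag{9}$$

Exchanging $x_i$ and $x_i'$ preserves the joint law. So we may fix the $2m$ points and exchange each pair according to an independent random sign $\varepsilon_i$.

Apply Lemma 3 to the $2m$ points, with $v$ the values of $f_\rho$ and $\beta=1$. Fix $\sigma'\in\Sigma$, and let $u_i,u_i'$ be the columns of $\widetilde G^{1/2}$ belonging to the $i$-th pair. Their squared lengths are at most 3. Put

$$A=\kappa I+\sum_i(u_iu_i^T+u_i'u_i'^T),\qquad Y_i=A^{-1/2}u_iu_i^TA^{-1/2},\qquad Y_i'=A^{-1/2}u_i'u_i'^TA^{-1/2}.$$

Then $Y_i^2\preceq\frac3\kappa Y_i$, and likewise for $Y_i'$. Hence

$$\sum_i(Y_i'-Y_i)^2\preceq2\sum_i(Y_i^2+Y_i'^2)\preceq\frac6\kappa I.$$

For symmetric $k\times k$ matrices $Z_i$, the largest eigenvalue of $\sum_i\varepsilon_iZ_i$ exceeds $r$ with probability at most $k\exp\{-r^2/(2\|\sum_iZ_i^2\|)\}$ [13, Theorem 4.1]. Therefore

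$$\sum_i\varepsilon_i(u_i'u_i'^T-u_iu_i^T)\preceq\tfrac12A$$

for all $\sigma'\in\Sigma$, except with probability at most $4m^3\cdot2m\,e^{-\kappa/48}\le m^{-2}$. Evaluating these quadratic forms at the vector $a$ that Lemma 3 assigns to $h$ proves (9).

Apply (9) to $h=f$. On the exceptional event use $g^2\le4/\lambda+2\le6m$. Since $f$ is independent of the second sample and $\kappa\le m\lambda$,

$$\mathbb E\|g\|_\rho^2\le3\,\mathbb EQ+(\kappa+6)/m.$$

Together with (8), this proves the theorem. □

*Proof of Theorems 1(a) and 2(a)* Define $r$ and $\lambda$ as in Theorem 2(a), allowing $q=0$. In that case $r=r_m$ and $\lambda=1/(mr_m)$. For every $q\ge0$,

$$m\lambda=(\log m)^{\frac{nq}{q+2}}r^{-\frac2{q+2}},\qquad\log(1/\lambda)\asymp\log m,$$

so Theorem 4 applies for large $m$. Its first term is $O(r)$ by (5). By (3), its second term is at most $C(\log m)^{nq/2}(m\lambda)^{-(q+2)/2}=Cr$. Its third term is $o(r)$ because $\alpha<1$. □

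## 5 Optimality of the learning rates

We construct a distribution on which every variance fails. Large variances cannot follow an oscillation of $f_\rho$. Very small variances cannot fit a set with far more points than the sample. Intermediate variances are either rejected by the scheme or too heavily penalized. The first of these statements is the following lemma.

**Lemma 4** *Let $\phi:(-2,3)^d\to X$ be a coordinate map with bounded derivatives of every order, let $\Lambda=1+\sup|\partial_1\phi|$, and let $\eta>0$. For an integer $\omega\in[m^\eta,m]$ put*

$$\ell=\lceil3\log_2m\rceil,\qquad\sigma_1=e\Lambda\sqrt\ell/\omega.$$

*If $m$ is large enough, then for all $\sigma\ge\sigma_1$, all $f\in\mathcal H_\sigma$ with $\|f\|_\sigma\le m$, all $a\in\mathbb R$ and all $\epsilon\ge2/m$,*

$$\omega^{-d}\sum_{k\in\{1,\dots,\omega\}^d}\big(f(\phi(k/\omega))-a-(-1)^{k_1}\epsilon\big)^2\ge\epsilon^2/8.$$

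*Proof* Fix $k$ with $k_1\le\omega-\ell$, and put $\gamma(t)=\phi(k/\omega+te_1)$. Let $P$ be a Taylor polynomial of $\gamma$ at 0. We choose its degree, depending only on $\eta$, so that $|\gamma-P|\le m^{-4}$ on $[0,\ell/\omega]$ for large $m$. By Lemma 1(a), $|f\circ\gamma-f\circ P|\le m^{-2}$ there.

For large $m$, uniformly in $k$, we have $|P'|\le\Lambda$ on the complex disc $|t|\le4\ell/\omega$. Hence $|\operatorname{Im}P(t)|\le\Lambda|\operatorname{Im}t|$ on this disc. By Lemma 1(a), $|f\circ P|\le me^\ell$ on every circle of radius $e\ell/\omega$ centered in $[0,\ell/\omega]$. Cauchy's estimate gives

$$|(f\circ P)^{(\ell)}|\le\ell!\,\Big(\frac{\omega}{e\ell}\Big)^\ell me^\ell\le m\omega^\ell\quad\text{on }[0,\ell/\omega].$$

So the $\ell$-th difference of $f\circ P$ with step $1/\omega$ has modulus at most $m$. With $b_j=2^{-\ell}\binom\ell j$, it follows that

$$\Big|\sum_{j=0}^\ell(-1)^jb_jf(\gamma(j/\omega))\Big|\le2^{-\ell}m+m^{-2}\le\epsilon/2.$$

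The same alternating sum of the numbers $a+(-1)^{k_1+j}\epsilon$ has modulus $\epsilon$. Let $\zeta(k)$ denote the difference inside the square in the statement. Jensen's inequality gives $\sum_jb_j\zeta(k+je_1)^2\ge\epsilon^2/4$. Sum over the admissible $k$, of which there are at least $\omega^d/2$. Each grid point receives total weight at most 1, and the lemma follows. □

The noise will live on a very thin set. Let $S\subset X$ be the image of

$$\Big\{\sum_{j\ge1}\theta_j4^{-2^j}:\theta_j\in\{0,1\}\Big\}$$

under a smooth embedding of $[0,1]$ into $X$. Let $\nu$ be the probability measure on $S$ induced by independent fair digits $\theta_j$. It has no atoms. By fixing the first digits, we can partition $S$ into $O(\log m)$ sets $S_j$ of diameter at most $m^{-5}$.

Let $q\ge0$, and fix the following data:

- disjoint nonempty open sets $U,U'\subset X\setminus S$;
- a finitely supported probability measure $\pi_0$ on $X\setminus(S\cup U)$, and a number $0<w\le1/8$;
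- a function $\varphi\in C^\infty(X)$ with $|\varphi|\le1$, $\varphi=0$ on $S$ and $\varphi=1$ on $U'$. If $q=0$ we require $\varphi=0$ on $U$. If $q>0$ we require $\varphi=1$ on $U\cup\operatorname{supp}\pi_0$.

Write $L=\log m$. Put $\Gamma=1$ if $q=0$ and $\Gamma=L^{d/2}$ if $q>0$. For a constant $A$ to be chosen, let

$$\omega=\big\lceil A(m\Gamma L^{d/2})^{\alpha/(2s)}\big\rceil.$$

Choose a coordinate map $\phi$ into $U$ as in Lemma 4, and a smooth cutoff $0\le\chi\le1$, compactly supported in $(-2,3)^d$ and equal to 1 on $[0,1]^d$. Define $\psi(\phi(t))=\chi(t)\cos(\pi\omega t_1)$, and $\psi=0$ elsewhere on $X$. Then $\|\psi\|_{\mathrm{Lip}(s)}\le C_\phi\omega^s$ for some $C_\phi\ge1$. Set

$$\epsilon=\frac{w}{C_\phi\omega^s},\qquad p=\tfrac12\epsilon^{\frac{2q}{q+2}},\qquad b=\begin{cases}0,&q=0,\\ \epsilon^{2/(q+2)},&q>0,\end{cases}\qquad u=\epsilon\psi+b(1-\varphi).$$

With $\sigma_1$ from Lemma 4, we use three finite sets:

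- $E_1$ is a maximal $\sigma_1$-separated subset of $U'$. By comparison of volumes, its cardinality $N$ satisfies $N\ge c\,\omega^dL^{-d/2}$.
- $E_2=\{\phi(k/\omega):k\in\{1,\dots,\omega\}^d\}$.
- $E_3$ is an $m^{-3}$-separated subset of $U'\setminus(E_1\cup\operatorname{supp}\pi_0)$ with $m^2$ points. It exists for large $m$.

Let $\pi_j$ be the uniform probability measure on $E_j$. Define $\rho$ by

$$\rho_X=p\nu+w\pi_1+w\pi_2+\epsilon^2\pi_3+(1-p-2w-\epsilon^2)\pi_0,\qquad y=\varphi(x)+u(x)+\xi, \tag{10}$$

where $\xi$ is an independent fair sign if $x\in S$, and $\xi=0$ otherwise. Then

$$f_\rho=\varphi+u,\qquad|y|\le2,\qquad\int u^2\,d\rho_X\le w\epsilon^2+pb^2\le\epsilon^2.$$

**Proposition 1** *If $A$ is large enough, then for all large $m$ the following holds with probability at least $3/4$. For every $\lambda>0$, every solution $f$ of (1) satisfies $\|f-f_\rho\|_\rho^2\ge w\epsilon^2/8$.*

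*Proof* Constants may depend on the fixed data, but not on $A$, $m$ or $\lambda$. The threshold for $m$ may also depend on $A$. Since $0<\alpha<1$, both $m\epsilon^2$ and $N$ grow at least like a positive power of $m$.

*Step 1: The event.* Let $\widehat p$ be the fraction of sample points in $S$, and let $m_j$ be the number in $S_j$. Put

$$T=\frac1m\sum_i\big(u(x_i)^2+\mathbf 1_{E_3}(x_i)\big)+\Big|\frac1m\sum_i\xi_iu(x_i)\Big|+\frac1m\sum_{j:\,m_j>0}\frac1{m_j}\Big(\sum_{x_i\in S_j}\xi_i\Big)^2.$$

For large $m$ we have $\mathbb ET\le2\epsilon^2+\epsilon/\sqrt m+CL/m\le3\epsilon^2$. Also $mp\to\infty$. By the inequalities of Markov and Chebyshev, with probability at least $3/4$ we have $T\le15\epsilon^2$ and $\widehat p\ge p/2$, and the sample points in $S$ are distinct. Fix such a sample. The rest of the proof is deterministic.

Let $\lambda>0$, and let $f$ be a solution with variance $\sigma$. Equal sample points have equal outputs, so we may take $v(x_i)=y_i$ in (4). This gives $\inf\mathcal J\le4m\lambda$. The zero function gives $\inf\mathcal J\le4$. Hence

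$$\|f\|_\sigma^2\le8m,\qquad\mathcal J(\sigma,f)\le\inf\mathcal J+4/m. \tag{11}$$

*Step 2: Large and very small variances.* If $\sigma\ge\sigma_1$, then Lemma 4 applies, because $\varphi+b(1-\varphi)$ is constant on $E_2$. The set $E_2$ contributes at least $w\epsilon^2/8$ to the error.

If $\sigma\le m^{-3}$, then Lemma 2(a) and (11) give $\int f^2d\pi_3\le8C_n/m$. Since $f_\rho=1$ on $E_3$, this set contributes at least $\epsilon^2/2$.

From now on assume $m^{-3}<\sigma<\sigma_1$.

*Step 3: Two comparisons.* By Lemma 1(a) and (11), $f$ varies by at most $1/m$ on each $S_j$, while $f_\rho$ is constant on $S$. Among functions $h$ that are constant on each $S_j$, the least value of $\frac1m\sum_{x_i\in S}(h(x_i)-\xi_i)^2$ is $\widehat p$ minus the last term of $T$. The triangle inequality therefore gives

$$\mathcal J(\sigma,f)\ge\widehat p-T-2/m+\lambda\|f\|_\sigma^2. \tag{12}$$

The first competitor is smooth. Apply Theorem 3 to $\varphi$ with a sufficiently large smoothness index $s'$ and variance $\tau=m^{-2/s'}$. We get $h\in\mathcal H_\tau$ with $\|h-\varphi\|_{C(X)}\le1/m$ and $\|h\|_\tau^2\le Cm^{2d/s'}=o(N)$. Since $y_i-\varphi(x_i)=u(x_i)+\xi_i$,

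$$\inf\mathcal J\le\widehat p+2T+C/m+\lambda\|h\|_\tau^2.$$

With (11) and (12), this yields

$$\|f\|_\sigma^2\le46\epsilon^2/\lambda+o(N). \tag{13}$$

The second competitor fits the noise. In (4) take $v(x_i)=\xi_i/(1+m\lambda)$ on $S$, $v=0$ on $E_3$, and $v=\varphi$ at the other sample points. The sum of $\varphi^2$ over $E_1\cup E_2\cup\operatorname{supp}\pi_0$ is at most $C\Gamma N$. Indeed, $E_2$ contributes nothing if $q=0$, and contributes $\omega^d\le CL^{d/2}N$ if $q>0$. Expanding the squares gives

$$\inf\mathcal J\le\widehat p-\frac{\widehat p}{1+m\lambda}+2T+C\lambda\Gamma N.$$

With (11) and (12), this yields

$$\frac p{2(1+m\lambda)}\le46\epsilon^2+C\lambda\Gamma N. \tag{14}$$

*Step 4: Conclusion.* Put $\lambda_*=400C_n\epsilon^2/N$, so that $m\lambda_*\le CmL^{d/2}\omega^{-2s-d}$. Suppose that $\lambda\le\lambda_*$. Then (14) gives $p\le C\Gamma\epsilon^2(1+m\lambda_*)$. Since $\epsilon^2/p=2\epsilon^{4/(q+2)}$ and $2s/\alpha=2s+d+4s/(q+2)$, we obtain

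$$1\le C\Gamma\epsilon^{4/(q+2)}+Cm\Gamma L^{d/2}\omega^{-2s/\alpha}\le o(1)+CA^{-2s/\alpha}.$$

We fix $A$ so large that this is impossible for large $m$.

Hence $\lambda>\lambda_*$, and (13) gives $C_n\|f\|_\sigma^2\le N/4$. The set $E_1$ is $\sigma$-separated, so $\int f^2d\pi_1\le1/4$ by Lemma 2(a). Since $f_\rho=1$ on $E_1$, the error is at least $w/4$. □

*Proof of Theorems 1(b) and 2(b)* Fix any admissible data with $w=1/8$ and $\pi_0$ a point mass in $U'$. Proposition 1 gives an error of at least $c(m\Gamma L^{d/2})^{-\alpha}$, which is the stated order in both theorems.

We have $\|f_\rho\|_{\mathrm{Lip}(s)}\le2\|\varphi\|_{\mathrm{Lip}(s)}+2$. If $q>0$, then $f_\rho=b$ on $S$, which has measure $b^q/2$, and $f_\rho\ge1/2$ on the rest of the support. So (3) holds with $B=2$.

Finally multiply the outputs by

$$\vartheta=\min\{M/2,\ R/(2\|\varphi\|_{\mathrm{Lip}(s)}+2)\}.$$

This multiplies all solutions by $\vartheta$. The resulting distribution lies in $\mathcal P_s$, and for $q>0$ it lies in $\mathcal P_{s,q}$ if $B\ge2/\vartheta$. □

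For part (c) we superpose such examples at widely separated sample sizes, as is usual for individual lower rates [1].

*Proof of Theorem 1(c)* Let $q=0$. Choose $\varphi_1$, $U'$ and pairwise disjoint nonempty open sets $U_1,U_2,\ldots\subset X\setminus S$ such that $(\varphi_1,U',U_k)$ is admissible for every $k$. Define $\vartheta$ as above from $\varphi_1$.

We construct distributions $\rho^{(k)}$ of the form (10), with $U=U_k$ and increasing sample sizes $m_k$. At the first stage take $\varphi=\varphi_1$, $w_1=1/8$, and a point mass in $U'$ as $\pi_0$. At stage $k+1$ take $\varphi=f_{\rho^{(k)}}$, let $\pi_0$ be the normalized atomic part of $\rho_X^{(k)}$, and put $w_{k+1}=2^{-k}/(60m_k)$. These data are admissible because the $U_k$ are disjoint.

At stage $k$, Proposition 1 gives the lower bound $c_kr_m$ for all large $m$, where $c_k>0$ does not depend on $m$. Choose $m_k$ so large that this bound applies and $0.9\,\vartheta^2c_k\ge a_{m_k}$.

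By (10), $\rho^{(k+1)}\ge(1-6w_{k+1})\rho^{(k)}$ as measures. Hence $\rho^{(k)}$ converges in total variation to a probability measure $\rho$, and

$$\rho\ge\Big(1-\frac1{10m_k}\Big)\rho^{(k)},\qquad\rho^{\otimes m_k}\ge0.9\,(\rho^{(k)})^{\otimes m_k}.$$

Stage $k$ changes the regression function only in $U_k$, and by at most $w_k$ in $\mathrm{Lip}(s)$. So $f_\rho=\lim_kf_{\rho^{(k)}}$ has norm at most $\|\varphi_1\|_{\mathrm{Lip}(s)}+1$, and it agrees with $f_{\rho^{(k)}}$ on the support of $\rho^{(k)}_X$.

Thus, for a sample of size $m_k$ from $\rho$, with probability at least $0.9\cdot\frac34>\frac12$, every solution for every $\lambda$ has error at least $0.9\,c_kr_{m_k}$. Multiplying the outputs by $\vartheta$ completes the proof. □

## Appendix

Here we prove Lemmas 1–3. We use the fact [10] that for each $x_0\in\mathbb R^n$ the functions

$$e_\beta(x)=\frac{((x-x_0)/\sigma)^\beta}{\sqrt{\beta!}}\,e^{-|x-x_0|^2/(2\sigma^2)},\qquad\beta\in(\mathbb N\cup\{0\})^n,$$

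form an orthonormal basis of $\mathcal H_\sigma(\mathbb R^n)$.

*Proof of Lemma 1* (a) The expansion of $f$ in this basis converges locally uniformly on $\mathbb C^n$. With $x_0=x$ we have $\sum_\beta|e_\beta(x+iy)|^2=e^{2|y|^2/\sigma^2}$, which gives the first bound. The second follows from

$$\|K_\sigma(\cdot,x)-K_\sigma(\cdot,x')\|^2=2-2K_\sigma(x,x')\le|x-x'|^2/\sigma^2.$$

(b) A continuous square integrable function $g$ belongs to $\mathcal H_\sigma(\mathbb R^n)$ exactly when

$$c\,\sigma^{-n}\int|\widehat g(\zeta)|^2e^{\sigma^2|\zeta|^2/2}\,d\zeta$$

is finite, and this quantity is its squared norm [16, Theorem 10.12]. Here the Fourier transform is unitary and $c$ depends only on $n$. Shifting the contour and applying Plancherel's identity gives

$$\int|\widehat g(\zeta)|^2e^{-2y\cdot\zeta}d\zeta=\int|g(x+iy)|^2dx\le e^{|y|^2/\sigma^2}\int F^2.$$

Multiply by $e^{-2|y|^2/\sigma^2}$ and integrate over $y$. Since

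$$\int e^{-2y\cdot\zeta-2|y|^2/\sigma^2}dy=(\pi\sigma^2/2)^{n/2}e^{\sigma^2|\zeta|^2/2},$$

we obtain $\int|\widehat g(\zeta)|^2e^{\sigma^2|\zeta|^2/2}d\zeta\le2^{n/2}\int F^2$. □

*Proof of Lemma 2* (a) A ball of radius $j\sigma$ contains at most $(2j+1)^n$ points of $E$. So the row sums of the Gram matrix of $E$, and hence its norm, are at most

$$C_n=\sum_{j\ge1}(2j+1)^ne^{-(j-1)^2/2}.$$

The norm of the Gram matrix is the squared norm of the map $f\mapsto f|_E$.

(b) Let $\ell=\lceil\log_2(4m)\rceil\le6\log m$, and let $W_{x_0}$ be spanned by the $e_\beta$ with $|\beta|<\ell$. Its dimension is at most $\ell^n$. For $|x-x_0|\le\sigma$, the squared distance in question is

$$\sum_{|\beta|\ge\ell}e_\beta(x)^2\le\sum_{j\ge\ell}\frac1{j!}\le4\cdot2^{-\ell}\le\frac1m.\qquad\square$$

*Proof of Lemma 3* Let $\Theta(\sigma)\in[k,k^2]$ be the sum of the entries of $G_\sigma$. Choose one variance for each value taken by $\lfloor m\Theta(\sigma)\rfloor$. There are at most $mk^2$ such values. Every entry of $G_\sigma$ is nondecreasing in $\sigma$, so two variances with the same value satisfy

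$$\|G_\sigma-G_{\sigma'}\|\le\sum_{i,j}|K_\sigma(t_i,t_j)-K_{\sigma'}(t_i,t_j)|=|\Theta(\sigma)-\Theta(\sigma')|\le1/m.$$

Let $g=(f(t_i)-v_i)_i$. For $c\in\mathbb R^k$, the reproducing property and the Cauchy–Schwarz inequality give

$$|c\cdot g|\le\|f\|_\sigma(c^TG_\sigma c)^{1/2}+|c\cdot v|\le(\|f\|_\sigma^2+1/\beta)^{1/2}(c^T\widetilde Gc)^{1/2}.$$

Taking $c=\widetilde G^{-1}g$ shows that $a=\widetilde G^{-1/2}g$ has the required bound. □
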